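# The Unwrapping Rate of Parallel Modulo ADCs for Jointly Stationary Gaussian Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** An array of modulo analog-to-digital converters leaves it to a digital decoder to exploit the correlations among its inputs. The decoder of Ordentlich, Tabak, Hanumolu, Singer and Wornell predicts in time and then applies integer forcing in space. We determine, up to additive terms, how many bits any other decoder can save. We consider $K$ subtractively dithered converters, a stationary Gaussian input with known spectral density, and decoders that are given the unwrapped past and must unwrap exactly. The answer is governed by a rate $R^\star$, a supremum of Szegő integrals over integer polynomial matrices. A min–max theorem shows that an invertible integer FIR filter, applied after the converters, reduces the problem to a $K$-dimensional one. Apart from the usual overload backoff, prediction and successive integer forcing then work at every rate above $R^\star+\kappa_K$, where $\kappa_K$ depends only on $K$ and $\kappa_2<0.104$ bit. Conversely, if the spectrum lies everywhere above the quantization noise level, every decoder, whatever its delay, errs with probability above $0.1$ at rates below $R^\star-2.9$. A weaker converse holds for all spectra. On an explicit family of multi-antenna channels, the filter divides the required rate by a factor approaching $K$.

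## I. Introduction

The signals at the sensors of an array are often correlated in both time and space, so digitizing each at its full dynamic range wastes bits. A modulo analog-to-digital converter (ADC) keeps only the $R$ least significant bits of each sample. The decoder must infer the other bits from the correlations.

For $K$ jointly stationary Gaussian inputs, Ordentlich *et al.* [1, Sec. VI] do this in two steps. They predict the current vector from its unwrapped past, and then unwrap $K$ integer combinations of the prediction error. Their high-resolution gap to the Shannon lower bound is the integer-forcing loss of the prediction error covariance. This loss is small in their experiments, but it has no uniform bound. When it is large, the fault could lie with the converters or with the decoder.

We separate these two causes. Let $S$ be the power spectral density (PSD) matrix of the input, let $D$ be the distortion, and put $\Phi=I+S/D$. Write $\langle f\rangle=\frac1{2\pi}\int_{-\pi}^{\pi}f\,d\omega$. The variable $z$ denotes a unit delay and is evaluated at $e^{-j\omega}$. Define

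$$
R^\star(\Phi)=\sup_B r_B(\Phi),\qquad r_B(\Phi)=-\frac1{2s}\big\langle\log\det(B^*\Phi^{-1}B)\big\rangle, \tag{1}
$$

where $B$ ranges over the matrices in $\mathbb Z[z]^{K\times s}$ of rank $s$, for $1\le s\le K$. Logarithms are to base 2.

Taking $B$ to consist of columns of the identity gives the equal-rate Berger–Tung constraints. The other choices describe families of wrapping errors that resemble plausible inputs.

### A. Our Contributions

All results concern the dithered Gaussian model of Section II.

*1) A min–max theorem.* The supremum (1) equals the infimum, over invertible integer FIR filters, of a $K$-dimensional lattice quantity of the filtered prediction error (Proposition 1). A greedy algorithm finds a filter within any $\eta>0$ of the infimum. Its delay is at most $\mathcal I/\eta$, where $\mathcal I$ is the mutual information between the past and future of a Gaussian process with PSD $\Phi$.

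*2) A nearly optimal decoder.* Let $\gamma_s$ be Hermite's constant and put

$$\kappa_K=\tfrac12\log\max_{s\le K}\gamma_s .$$

Thus $\kappa_2<0.104$, $\kappa_8=1/2$, and $\kappa_K\le\frac12\log K$. For every PSD, we obtain the overload bound of [1] with its integer-forcing rate replaced by $R^\star+\kappa_K+\eta$ (Proposition 2). The converters are unchanged.

*3) Lower bounds for all decoders.* If $S\succeq DI$, an error probability of at most $0.1$ requires $R\ge R^\star-2.9$, even with unlimited look-ahead (Proposition 3). For general $S$, error probability $\epsilon$ requires $R\ge R^\star-\log K-1-\beta(\epsilon)$, with an explicit Fano term $\beta$ (Proposition 4).

*4) Examples.* The decoder of [1] can need nearly $K$ times as many bits as necessary, even after the best time alignment of the channels. The constant $\kappa_K$ is the best possible for integer forcing with at most $K$ converters. For a two-sensor model with $\ell$ random taps, the mean high-resolution gap between $R^\star$ and the Shannon lower bound is at most $1.05/\ell$ bits.

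### B. Related Work

Integer-forcing source coding is due to Ordentlich and Erez [2]. Its successive form and the use of Korkine–Zolotarev bases come from [3], [4], and its outage behavior is studied in [5]. Optimal unwrapping of a single Gaussian vector is treated as a lattice problem in [6]. For vector processes, the blind scheme of [7] learns the decoder of [1] and uses it as its benchmark. Recent work on lattice folding [8] and precoding [9] changes the analog front end, which we keep fixed.

Several ideas come from the geometry of numbers. Slopes of lattices and the submodularity of covolume are due to Stuhler and Grayson [10]. Formula (1) is a maximal slope of the kind studied in Arakelov geometry [11]. Our greedy step is modeled on the elementary modifications in Langton's semistable reduction theorem [12]. Here the metric comes from linear prediction, and termination follows from an information bound. Proposition 3 uses an inequality of Regev and Stephens-Davidowitz [13]. To our knowledge, the min–max theorem and the resulting bounds for processes are new.

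### C. Organization

Section II gives the model and relates $R^\star$ to finite error patterns. Section III proves the min–max theorem, and Section IV describes the decoder. Section V proves the lower bounds, Section VI gives the examples, and Section VII concludes.

## II. Preliminaries

### A. The Model

Let $\{X_n\}$ be a zero-mean stationary Gaussian process in $\mathbb R^K$ with integrable PSD $S$, and let $M=2^R$ be an integer. As in [1], subtractively dithered modulo ADCs with gain $\alpha$ produce, after removal of a known offset,

$$Y_n=[V_n]\bmod M,\qquad V_n=\alpha X_n+Z_n .$$

The entries of $\{Z_n\}$ are iid, uniform on $(-\frac12,\frac12]$, and independent of $X$. The dithers can be read from the fractional parts of $Y$, so they carry no further information. The estimate $V_n/\alpha$ has distortion $D=1/(12\alpha^2)$, and $\sqrt{12}\,V$ has PSD $\Phi=I+S/D$.

Let $P_{\rm opt}$ be the least probability of error in recovering $V_1$ from $V_{\le0}$ and the *entire* sequence $Y$. Given $Y$, each $V_n$ is discrete with finite entropy. We put

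$$\mathcal H=H(V_1\mid V_{\le0},Y).$$

Every finite linear combination $\xi$ of entries of $V$ satisfies

$$\mathbb E e^{\xi}\le e^{\operatorname{Var}(\xi)/2}, \tag{2}$$

because centered Gaussian and uniform variables do. By Fatou's lemma, (2) extends to mean-square limits.

### B. Facts on Stationary Processes

Call a PSD *admissible* if it is integrable and bounded below by a positive multiple of $I$. In the rest of this section and in Section III, $\Phi$ is any admissible PSD and $W$ is a Gaussian process with that PSD. Note that $R^\star$ is monotone in $\Phi$, and that $R^\star(c\Phi)=R^\star(\Phi)+\frac12\log c$.

Let $\Sigma(\Phi)=\operatorname{Cov}(W_1\mid W_{\le0})$, and let $T_n(F)$ be the covariance matrix of $n$ consecutive samples of a process with PSD $F$. The matrix Szegő theorem [14] gives $\log\det\Sigma(\Phi)=\langle\log\det\Phi\rangle$. It also gives, when $F$ and $\log\det F$ are integrable,

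$$0\le\log\det T_n(F)-n\langle\log\det F\rangle=o(n). \tag{3}$$

Filtering $W$ by $\Phi^{-1}$ produces a process $W^\sharp$ with PSD $\Phi^{-1}$ and $\mathbb E[W_n^\sharp W_m^T]=\delta_{nm}I$. The entries of $W_1^\sharp,\dots,W_n^\sharp$ span the orthogonal complement of the samples of $W$ outside $[1,n]$. Hence $J_n=T_n(\Phi^{-1})$ satisfies

$$J_n^{-1}=\operatorname{Cov}(W_1^n\mid W_{\le0},W_{>n})\preceq C_n\preceq T_n(\Phi), \tag{4}$$

where $C_n=\operatorname{Cov}(W_1^n\mid W_{\le0})$. Since $\det C_n=(\det\Sigma(\Phi))^n$, (3) yields

$$\mathcal I_n:=I(W_1^n;W_{>n}\mid W_{\le0})=\tfrac12\log\det(C_nJ_n)=o(n). \tag{5}$$

Also $\mathcal I_n\le\mathcal I:=I(W_{\le0};W_{>0})$, where $\mathcal I$ may be infinite.

We will use the following Schur complement identity several times. Suppose a vector $w$ has covariance $C$, and $Q$ is invertible with last $s$ columns $B$. Then the error in linearly estimating the last $s$ entries of $Q^{-1}w$ from the other entries has covariance

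$$(B^TC^{-1}B)^{-1}. \tag{6}$$

### C. Finite Error Patterns

Identify $b=\sum_t b_tz^t\in\mathbb Z[z]^K$ with its coefficient sequence, and give it the norm

$$\|b\|^2=\langle b^*\Phi^{-1}b\rangle=\operatorname{Var}\xi(b),\qquad \xi(b)=\sum_t b_t^TW_t^\sharp .$$

For a subgroup $P\subset\mathbb Z[z]^K$ of finite rank, let $g(P)$ be half the log-determinant of its Gram matrix, with $g(\{0\})=0$. Covolume is submodular [10]:

$$g(P+P')+g(P\cap P')\le g(P)+g(P'). \tag{7}$$

For $B$ as in (1), let $L_n(B)$ be the group generated by the columns of $B,zB,\dots,z^{n-1}B$. Its Gram matrix is $T_n(B^*\Phi^{-1}B)$, so

$$0\le g(L_n(B))+ns\,r_B(\Phi)=o(n). \tag{8}$$

**Lemma 1.** For admissible $\Phi$, we have $R^\star(\Phi)=\sup_{P\ne\{0\}}\big(-g(P)/\operatorname{rank}P\big)$.

**Proof.** By (8), the supremum is at least $R^\star$. For the reverse inequality we may assume $R^\star<\infty$. Put $g'(P)=g(P)+R^\star\operatorname{rank}P$, which also satisfies (7). Suppose that $g'(P)<0$ for some $P$, and take such a $P$ of least rank.

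Let $P_n=P+zP+\dots+z^{n-1}P$. The group $z^nP$ contains an element of higher degree than any element of $P_n$. Thus $P_n\cap z^nP$ has smaller rank than $P$, and $g'(P_n\cap z^nP)\ge0$. Shifts preserve the norm, so (7) and induction give $g'(P_n)\le n\,g'(P)$.

Consider the module of all vectors of $\mathbb Z[z]^K$ in the $\mathbb Q(z)$-span of $P$. It is the kernel of a matrix over $\mathbb Z[z]$, and so it is projective, because $\mathbb Z[z]$ has global dimension two. By Seshadri's theorem [15], finitely generated projective $\mathbb Z[z]$-modules are free. Let the $s$ columns of $B$ be a basis.

For some fixed $c$ and all $n$, we have $P_n\subset L_{n+c}(B)$. Moreover $\operatorname{rank}P_n\ge ns$, since $P$ contains $s$ vectors independent over $\mathbb Q(z)$. Adjoining at most $cs$ shifted columns of $B$ therefore turns $P_n$ into a finite-index subgroup of $L_{n+c}(B)$. These columns have bounded norms, so

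$$g'(L_{n+c}(B))\le n\,g'(P)+O(1).$$

The right side tends to $-\infty$, whereas the left side is nonnegative by (8). ∎

## III. Integer Reduction of a Spectrum

The memoryless counterpart of (1), for a positive definite matrix $\Sigma$, is

$$\rho(\Sigma)=\max_{1\le s\le K}\ \max_{\substack{B\in\mathbb Z^{K\times s}\\ \operatorname{rank}B=s}}-\frac1{2s}\log\det(B^T\Sigma^{-1}B).$$

The maximum is attained, since the determinant is a positive definite form in the integer minors of $B$. A maximizing $B$ generates all integer points of its column space, so it can be completed to a unimodular matrix.

Call $U\in\mathbb Z[z]^{K\times K}$ *integer-invertible* if $\det U=\pm z^d$ for some $d\ge0$. Up to a delay, its inverse is then an integer FIR filter as well. Write $\Sigma_U=\Sigma(U\Phi U^*)$. The following algorithm repeatedly postpones the components that are hardest to unwrap.

***Inputs:*** An admissible $\Phi$ and a target $\lambda$.

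***Output:*** An integer-invertible $U$ with $\rho(\Sigma_U)\le\lambda$.

***Algorithm:*** Start with $U=I$. While $\rho(\Sigma_U)>\lambda$:

1. Find $B\in\mathbb Z^{K\times s}$ attaining $\rho(\Sigma_U)$.
2. Choose a unimodular $Q\in\mathbb Z^{K\times K}$ whose last $s$ columns are $B$.
3. Replace $U$ by $\operatorname{diag}(I_{K-s},zI_s)\,Q^{-1}U$.

**Proposition 1.** For every admissible $\Phi$,

$$R^\star(\Phi)=\inf_{U\text{ integer-invertible}}\rho(\Sigma_U). \tag{9}$$

If $\lambda=R^\star(\Phi)+\eta$ with $\eta>0$, the algorithm stops. Its output has $\det U=\pm z^d$ with $d\le\mathcal I/\eta$, and $U^{-1}$ is a polynomial in $z^{-1}$ of degree at most $d$.

**Proof.** *No filter does better than $R^\star$.* The substitutions $B\mapsto UB$ and $B\mapsto z^dU^{-1}B$ show that $R^\star(U\Phi U^*)=R^\star(\Phi)$. It therefore suffices to prove $R^\star(\Phi)\le\rho(\Sigma)$ for $\Sigma=\Sigma(\Phi)$.

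Given $P$, let $P^{(t)}$ consist of its elements divisible by $z^t$. The coefficient of $z^t$ embeds $P^{(t)}/P^{(t+1)}$ in $\mathbb Z^K$. Lift bases of these quotients to a basis of $P$. Let $B_t$ be the matrix of leading coefficients at level $t$, and put $G_t=B_t^T\Sigma^{-1}B_t$.

Let $e_t$ be the prediction error of $W_t$ from its past. The vectors $B_t^T\Sigma^{-1}e_t$ are uncorrelated, with covariances $G_t$. For $b\in P^{(t)}$, the expectation $\mathbb E[e_u\xi(b)]$ is $0$ when $u<t$ and $b_t$ when $u=t$. So the cross-covariance of these vectors with the variables $\xi(b)$, for $b$ in the basis, is block triangular with diagonal blocks $G_t$. The Cauchy–Schwarz inequality for determinants gives

$$\Big(\prod_t\det G_t\Big)^2\le4^{g(P)}\prod_t\det G_t .$$

Thus $g(P)\ge-\rho(\Sigma)\operatorname{rank}P$, and Lemma 1 gives $R^\star\le\rho(\Sigma)<\infty$.

*The algorithm stops.* Suppose it performs $n\ge1$ steps, of ranks $s_1,\dots,s_n$, producing $U_0=I,U_1,\dots,U_n$. Put $d=\sum_i s_i\ge n$. Let $\Gamma_i$ be the additive group of random variables generated by the entries of $(U_i*W)_t$, $t\le0$. These generators are linearly independent.

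Let $u_i$ be the last $s_i$ entries of $Q_i^{-1}(U_{i-1}*W)_0$, where $Q_i$ is the matrix chosen at step $i$. The group $\Gamma_i$ is generated by the other $K-s_i$ entries, together with $(U_{i-1}*W)_t$ for $t\le-1$. Hence $\Gamma_{i-1}$ is the direct sum of $\Gamma_i$ and the group generated by $u_i$. By (6) and the choice of $B$,

$$\det\operatorname{Cov}(u_i\mid\Gamma_i)>4^{\lambda s_i}.$$

For $u=(u_1,\dots,u_n)$, the Gaussian chain rule now gives

$$\det\operatorname{Cov}(u\mid\Gamma_n)>4^{\lambda d}. \tag{10}$$

Each $\Gamma_i$ contains the unit delay of $\Gamma_{i-1}$. So $\Gamma_n$ contains the group $\Pi$ generated by $W_{\le-n}$. The quotient $\Gamma_0/\Pi$ has one basis given by the $nK$ entries of $W_{-n+1}^0$. It has another given by a basis of $\Gamma_n/\Pi$ followed by $u$. The two are related by a unimodular matrix. Applying (6) conditionally on $\Pi$, we obtain

$$\operatorname{Cov}(u\mid\Gamma_n)=(F^TC_n^{-1}F)^{-1}$$

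for an integer $nK\times d$ matrix $F$ of rank $d$.

By (4), all eigenvalues of $C_n^{1/2}J_nC_n^{1/2}$ are at least one. Its compression to any subspace therefore has determinant at most $4^{\mathcal I_n}$. Combining this with Lemma 1 and (10),

$$4^{-dR^\star}\le\det(F^TJ_nF)\le4^{\mathcal I_n}\det(F^TC_n^{-1}F)<4^{\mathcal I_n-\lambda d}.$$

Thus $n\eta\le d\eta<\mathcal I_n$. Since $\mathcal I_n=o(n)$, the algorithm stops, even if $\mathcal I=\infty$. This proves (9) and the bound on $d$. Finally, the inverse of each step has degree one in $z^{-1}$. ∎

## IV. A Decoder for Jointly Stationary Processes

Return to $\Phi=I+S/D$, and let $U$ be the output of the algorithm for $\lambda=R^\star+\eta$. Put $\tilde V=U*V$. Because $U$ has integer taps,

$$[\tilde V]\bmod M=[U*Y]\bmod M .$$

The decoder can thus act as if the converters had been applied to $\tilde V$. The linear prediction error $E_n$ of $\tilde V_n$ has covariance $\Sigma_U/12$.

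We choose a unimodular matrix $A$ with rows $a_1^T,\dots,a_K^T$, one row at a time. Suppose $k-1$ rows are chosen. Complete them to a unimodular matrix, and put $s=K-k+1$. By (6), the residual covariance of the last $s$ entries of $\sqrt{12}AE_n$, after linear estimation from the first $k-1$, has determinant at most $4^{s\lambda}$. By the definition of $\gamma_s$, some primitive integer combination of these entries has residual variance at most $\gamma_s4^\lambda$. This combination defines $a_k$.

Consequently, the residual variance $\sigma_k^2$ of $a_k^TE_n$, given the earlier combinations, satisfies

$$12\sigma_k^2\le4^{\lambda+\kappa_K},\qquad k=1,\dots,K. \tag{11}$$

***Inputs:*** $Y_{\le n}$, $\tilde V_{<n}$, $U$, $A$, $\Phi$.

***Outputs:*** Estimates of $\tilde V_n$ and $V_{n-d}$.

***Algorithm:***

1. Subtract the linear prediction of $\tilde V_n$ from $(U*Y)_n$, and multiply by $A$. This gives $AE_n$ modulo $M$.
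2. For $k=1,\dots,K$, estimate $a_k^TE_n$ linearly from the earlier combinations. Select the nearest value with the correct residue modulo $M$.
3. Multiply by $A^{-1}$ and add back the prediction to obtain $\tilde V_n$. Apply $z^dU^{-1}$ to obtain $V_{n-d}$.

**Proposition 2.** For every $S$ and $\eta>0$, given $V_{\le0}$, this decoder recovers all of $V_1,\dots,V_N$ except with probability at most

$$2K(N+d)\exp\Big\{-\tfrac32\,4^{R-R^\star-\kappa_K-\eta}\Big\}.$$

Furthermore,

$$P_{\rm opt}\le2K\exp\Big\{-\tfrac32\,4^{R-R^\star-\kappa_K}\Big\}. \tag{12}$$

**Proof.** Put $x=\exp\{-\frac32 4^{R-\lambda-\kappa_K}\}$. A first error requires one of the $K(N+d)$ true residuals to have magnitude at least $M/2$. By (2) and (11), each does so with probability at most $2e^{-M^2/(8\sigma_k^2)}\le2x$. This proves the first claim.

For (12), measure entropy in nats. The block $V_1^N$ is a function of $\tilde V_1^{N+d}$, and $\tilde V_{\le0}$ is a function of $V_{\le0}$. By stationarity and the chain rule,

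$$N\mathcal H\le H(\tilde V_1^{N+d}\mid\tilde V_{\le0},Y)\le(N+d)\,H(E_1\mid[E_1]\bmod M).$$

Let $C=\Sigma_U/12$ and $q(v)=\exp(-v^TC^{-1}v/4)$. Bound the last entropy by the cross-entropy with the law proportional to $q$ on each coset. Letting $N\to\infty$, and using Jensen's inequality and (2),

$$\mathcal H\le\ln\sum_{b\in\mathbb Z^K}\mathbb E\frac{q(E_1+Mb)}{q(E_1)}\le\ln\sum_{b\in\mathbb Z^K}e^{-M^2b^TC^{-1}b/8}. \tag{13}$$

In the coordinates $b'=Ab$, the quadratic form is $\sum_k(b_k'-\mu_k)^2/\sigma_k^2$, where $\mu_k$ depends only on $b_1',\dots,b_{k-1}'$. By Poisson summation, a Gaussian sum over $\mathbb Z-\mu$ is largest at $\mu=0$. Summing over $b'_K,\dots,b'_1$ in turn gives, for $x\le1/2$,

$$\mathcal H\le K\ln\sum_{i\in\mathbb Z}x^{i^2}\le K\ln(1+2x+2x^2)\le2Kx .$$

Every discrete law has $1-p_{\max}\le-\ln p_{\max}\le H$. Hence $P_{\rm opt}\le2Kx$, which is also trivially true for $x>1/2$. Now let $\eta\to0$. ∎

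**Remark 1.** The filter $U$ and the matrix $A$ are computed once per spectrum. We do not claim that this computation is polynomial in $K$. At run time, the decoder only filters and rounds. A predictor of sufficiently large finite order can be used at an arbitrarily small further cost in rate.

**Remark 2.** For the optimal decoder, the dependence on $K$ is milder still. The reverse Minkowski theorem [16] states that if all sublattices of a rank-$K$ lattice have covolume at least one, then $\sum_{v\ne0}e^{-c\log^2(2K)\|v\|^2}\le1/2$, for a universal constant $c$. The form $4^\lambda\Sigma_U^{-1}$ meets this hypothesis. By (13), a rate of $R^\star+\log\log(2K)+\frac12\log\log(1/\epsilon)+O(1)$ therefore gives $P_{\rm opt}\le\epsilon$, for any $\epsilon\le1/2$.

## V. Lower Bounds for Arbitrary Decoders

A decoder with unlimited look-ahead can collect weak evidence about $V_1$ from infinitely many later samples. We show that this cannot take it far below $R^\star$.

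### A. Spectra Above the Quantization Noise

For a lattice $\Lambda$ in a Euclidean space, not necessarily of full rank, put

$$f_\Lambda(x)=\sum_{v\in\Lambda}e^{-|x+v|^2/2}\Big/\sum_{v\in\Lambda}e^{-|v|^2/2}.$$

Regev and Stephens-Davidowitz [13] proved that

$$f_\Lambda(x)^2f_\Lambda(y)^2\le f_\Lambda(x+y)f_\Lambda(x-y). \tag{14}$$

They also deduced that $f_{\Lambda'}\le f_\Lambda$ whenever $\Lambda'\subset\Lambda$. Indeed, (14) gives $f_{\Lambda'}(c+x)+f_{\Lambda'}(c-x)\ge2f_{\Lambda'}(c)f_{\Lambda'}(x)$, which one sums over $c\in\Lambda/\Lambda'$. Applying this to the diagonal of $\Lambda\times\Lambda$, at the point $(x,x)$, gives

$$\sum_{v\in\Lambda}e^{-|x+v|^2}\le f_\Lambda(x)^2\sum_{v\in\Lambda}e^{-|v|^2}. \tag{15}$$

**Proposition 3.** If $S$ is admissible and $P_{\rm opt}\le0.1$, then $R\ge R^\star(S/D)-2.4$. If moreover $S\succeq DI$, then $R\ge R^\star(\Phi)-2.9$.

**Proof.** Put $\Psi=S/D$. Fix $n$, and reveal to the decoder all of $Z$ and all $X_t$ with $t\notin[1,n]$. Let $x\in\mathbb R^{nK}$ be $\alpha X_1^n/M$ minus its conditional mean. This vector is independent of the revealed data. By (4), its density is proportional to $e^{-|x|^2/2}$, where

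$$|x|^2=12M^2\,x^TT_n(\Psi^{-1})x .$$

Fixing a suitable value of the revealed data, we get a rule that recovers the first block $x_1\in\mathbb R^K$ from $x\bmod\mathbb Z^{nK}$ with error probability at most $0.1$.

Let $\Lambda\subset\mathbb Z^{nK}$ consist of the vectors whose first block is zero, and write $f=f_\Lambda$. Regard $k\in\mathbb Z^K$ as a vector supported on the first block, and let $\nu_k$ be the law of $(x+k)\bmod\Lambda$. The density of $\nu_0$ is proportional to $f$. By the symmetry of $x$ and (14),

$$D_{\rm KL}(\nu_k\|\nu_0)=\tfrac12\,\mathbb E\log\frac{f(x)^2}{f(x+k)f(x-k)}\le-\log f(k).$$

A sample from $\nu_k$ reveals both $x_1+k$ and $x\bmod\mathbb Z^{nK}$. It therefore identifies $k$ with error probability at most $0.1$.

Take $k$ uniform on any $i$ distinct points. The mutual information is at most the largest of the corresponding divergences. By Fano's inequality, one of the points satisfies

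$$-\log f(k)\ge0.9\log i-h_2(0.1),$$

where $h_2$ is the binary entropy function. This bounds the $i$th largest value of $f$ on $\mathbb Z^K$. Since also $f(k)\le1$,

$$\sum_{k\in\mathbb Z^K}f(k)^2\le1+4^{h_2(0.1)}\sum_{i\ge2}i^{-1.8}<2.7 .$$

Let $\Theta_n=\sum_{b\in\mathbb Z^{nK}}e^{-|b|^2}$, with $\Theta_0=1$. By the Toeplitz structure, the same sum over $\Lambda$ equals $\Theta_{n-1}$. Thus (15) gives $\Theta_n\le2.7\,\Theta_{n-1}$, and so $\Theta_n\le2.7^n$.

Now fix $B$ of rank $s$ and degree $c$. Restrict the sum defining $\Theta_n$ to $P=L_{n-c}(B)$, which has rank $m=s(n-c)$. Poisson summation gives

$$\Theta_n\ge\big(\pi/(12M^2)\big)^{m/2}\,2^{-g(P)},$$

where $g$ is computed from $\Psi$. Letting $n\to\infty$ and using (8),

$$s\Big(r_B(\Psi)-R-\tfrac12\log\tfrac{12}{\pi}\Big)\le\log2.7 .$$

Since $s\ge1$ and $\log2.7+\frac12\log\frac{12}\pi<2.4$, the first claim follows. The second holds because $S\succeq DI$ implies $\Psi\succeq\Phi/2$. ∎

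Thus, for $S\succeq DI$ and a target error probability $\epsilon\le0.1$, a rate of $R^\star-2.9$ is necessary, and any rate of at least

$$R^\star+\kappa_K+\tfrac12\log\big(\tfrac23\ln(2K/\epsilon)\big)$$

is sufficient. The distance between these bounds depends on neither the spectrum nor the distortion.

### B. General Spectra

The next bound also covers bandlimited and rank-deficient inputs. Let $R_0=\frac12\log\max_k\langle\Phi_{kk}\rangle$ be the rate of a conventional ADC before backoff, and put

$$\beta(\epsilon)=\epsilon K\big(R_0+4+2\log(1/\epsilon)\big).$$

**Proposition 4.** For every $S$, if $P_{\rm opt}\le\epsilon\le1$, then

$$R\ge R^\star(\Phi)-\log K-1-\beta(\epsilon).$$

If $S$ is admissible, then also $R\ge R^\star(S/D)+\frac12\log\frac{2\pi e}{12}-\beta(\epsilon)$.

**Proof.** We bound $\mathcal H$ from both sides. Put $p=P_{\rm opt}$. If $p=0$, then $\mathcal H=0$. Otherwise, add an independent uniform variable on $[0,1)$ to an entry of $\lfloor V_1/M\rfloor$. Conditioned on a decoding error, the sum has root mean square at most $1+2^{R_0}/\sqrt{12p}$. By the Gaussian maximum-entropy bound, that entry has conditional entropy at most $R_0+2.42+\frac12\log(1/p)$. Fano's argument, with $h_2(p)\le p\log(e/p)$, gives

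$$\mathcal H\le\beta(p)\le\beta(\epsilon).$$

By the chain rule and martingale convergence, we also have $H(V_1^n\mid Y_1^n)\le n\mathcal H+o(n)$.

Fix $B$ of rank $s$ and degree $c$. Let $F$ be the integer basis matrix of $L_{n-c}(B)$, with $m=s(n-c)$ columns. Complete it to an invertible real matrix, and write $V_1^n=Fv+F'u$. The pair $(u,\,v\bmod M)$ determines $Y_1^n$, so

$$H(V_1^n\mid Y_1^n)\ge H(v\mid u,\,v\bmod M)\ge h(v\mid u)-mR. \tag{16}$$

Let $G$ be an independent standard Gaussian vector, and let $(v',u')$ be the coordinates of $V_1^n+\tau G$. Then $h(u')\ge h(u)$. By data processing,

$$h(v',u')-h(v,u)=I(G;V_1^n+\tau G)\le I(G;Z_1^n+\tau G)\le4.1\,nK\tau .$$

To check the last step, note that each coordinate contributes the entropy of a unit-width uniform variable plus $\mathcal N(0,\tau^2)$ noise. Bound this by the cross-entropy with the density proportional to $\exp\{-\operatorname{dist}(y,[-\frac12,\frac12])^2/(2\tau^2)\}$. The result is at most $\ln(1+\tau\sqrt{2\pi})+\tau\,\mathbb E|G_1|^3/6<2.8\tau$ nats.

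Given $Z$, the vector $V_1^n+\tau G$ is Gaussian with covariance $T_n(\Psi)/12$, where $\Psi=S/D+12\tau^2I$. By (6) and (4),

$$h(v'\mid u')\ge h(v'\mid u',Z)\ge\tfrac m2\log\tfrac{2\pi e}{12}-g(L_{n-c}(B)),$$

with $g$ computed from $\Psi$. Insert these bounds in (16), and let $n\to\infty$:

$$s\Big(r_B(\Psi)+\tfrac12\log\tfrac{2\pi e}{12}-R\Big)\le\beta(\epsilon)+4.1K\tau .$$

For the first claim, take $\tau=1/(\sqrt{12}K)$. Then $\Psi\succeq\Phi/K^2$, and $4.1/\sqrt{12}-\frac12\log\frac{2\pi e}{12}<1$. For the second claim, take $\tau=0$. ∎

## VI. Examples

In our normalization, the rate of the decoder in [1, Prop. 5], before backoff and with unlimited prediction order, is

$$R_{\rm IF}(\Sigma)=\min_A\max_k\tfrac12\log(a_k^T\Sigma a_k),\qquad\Sigma=\Sigma(\Phi),$$

where $A$ ranges over nonsingular integer matrices.

### A. Saving a Factor of $K$

Let $q\ge2$ be an integer and let $D=1$. Consider the following instance of the single-transmitter model in [1, Eq. (1)]:

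$$X_n^k=\sum_{i=0}^{k-1}q^{K-i}w_{n-i}+N_n^k,\qquad k=1,\dots,K,$$

where all $w_n$ and $N_n^k$ are independent standard Gaussians.

**Proposition 5.** For every $U=\operatorname{diag}(z^{d_1},\dots,z^{d_K})$, including $U=I$, we have $R_{\rm IF}(\Sigma_U)\ge K\log q$. There is an integer-invertible $U$ with $R_{\rm IF}(\Sigma_U)\le\log q+1.2$.

**Proof.** We may assume $\min_k d_k=0$. Let $b$ be the indicator vector of the undelayed channels. The fresh symbol $w_n$ enters with coefficient $q^Kb$, so $\Sigma_U\succeq q^{2K}bb^T$. Every nonsingular integer $A$ has a row with $|a_k^Tb|\ge1$. This proves the first claim.

For the second, put $F^1=V^1$ and $F^k=V^k-V^{k-1}$ for $k\ge2$. Then $\sqrt{12}F_n^k$ equals $q^{K-k+1}w_{n-k+1}$ plus white noise of variance at most $4$. Set

$$\tilde V_n^k=F_{n-1}^k-qF_n^{k+1}\quad(k<K),\qquad\tilde V_n^K=F_n^K .$$

This filter has determinant $z^{K-1}$, and it cancels $w$ in the first $K-1$ outputs. Every entry of $\sqrt{12}\,\tilde V_n$ has variance at most $4+4q^2\le5q^2$. Now take $A=I$. ∎

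### B. The Constant $\kappa_K$ Is Sharp for Integer Forcing

Any integer-forcing decoder, whatever filters and cancellation order it uses, must begin by unwrapping some nonzero integer combination of $V_1,V_2,\dots$. In the worst case, this first step already needs the rate of Proposition 2.

**Proposition 6.** There is a white Gaussian source with at most $K$ components for which every such combination has variance at least $4^{R^\star+\kappa_K}/12$ given $V_{\le0}$.

**Proof.** Choose $s\le K$ maximizing $\gamma_s$. Let $\Phi=\Sigma\succeq I$ be a constant $s\times s$ form attaining Hermite's constant. With $\mu=(\det\Sigma)^{1/s}$, every nonzero integer vector $a$ has $a^T\Sigma a\ge\gamma_s\mu$.

Hence every integer $r\times s$ matrix $A'$ of rank $r$ satisfies $\det(A'\Sigma A'^T)\ge(\gamma_s\mu/\gamma_r)^r\ge\mu^r$. In any unimodular basis, the complementary Schur complement therefore has determinant at most $\mu^{s-r}$. By (6) and Proposition 1, $R^\star\le\rho(\Sigma)\le\frac12\log\mu$. The claim follows because the samples are independent in time. ∎

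### C. Channel Memory Closes the Gap to the Shannon Bound

Let $K=2$ and $a\ge1$. Let $X^1=aw$ and $X^2=\theta*X^1+N$, where $w$ and $N$ are independent standard white Gaussian processes. The $\ell$ taps of $\theta(z)=\sum_{i<\ell}\theta_iz^i$ are iid uniform on $[0,1)$ and known to the decoder.

Here $S$ is admissible and $\det S=a^2$. As $D\to0$, the gap between $R^\star(\Phi)$ and the Shannon lower bound tends to $\Delta=R^\star(S)-\frac12\log a\ge0$.

**Proposition 7.** For every $\eta>0$, we have $\Pr(\Delta>\eta)\le\frac\pi2\,4^{-\ell\eta}$. Consequently, $\mathbb E\Delta\le1.05/\ell$.

**Proof.** Put $y=4^{-\eta}$. For $B$ of rank two, Jensen's formula gives $\langle\log|\det B|\rangle\ge0$, so $r_B(S)\le\frac12\log a$. Thus $\Delta>\eta$ requires a nonzero pair $q,p\in\mathbb Z[z]$ such that $v=p-\theta q$ satisfies

$$\big\langle\log(|q|^2/a+a|v|^2)\big\rangle<\log y. \tag{17}$$

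Remove any common power of $z$ from $q$ and $p$. By subharmonicity, the constant coefficients satisfy $q_0^2/a+av_0^2<y$. This rules out $q_0=0$, so we may take $q_0\ge1$. It also gives

$$|v_0|<t(q_0):=\sqrt{(y-q_0^2/a)_+/a}.$$

Fix $q_0$. Consider two solutions $(\theta,q,p)$ and $(\theta',q',p')$ of (17) with $q(0)=q'(0)=q_0$. By Cauchy–Schwarz, $\langle\log|qv'-q'v|\rangle<\log y$. By Jensen's formula, the lowest nonzero coefficient of $qv'-q'v$, if there is one, has magnitude below $y$. So at the first coefficient where the power series $v/q$ and $v'/q'$ differ, they differ by less than $y/q_0^2$. By Fubini's theorem, the possible first $\ell$ coefficients of $v/q$ form a set of volume at most

$$\frac{2t(q_0)}{q_0}\Big(\frac y{q_0^2}\Big)^{\ell-1}.$$

Next, reduce the first $\ell$ coefficients of $p/q$ to $[0,1)$ by subtracting an integer polynomial. This preserves the denominator $q$. The constant coefficient has at most $q_0$ possible values. Any two such series first differ by a multiple of $1/q_0^2$, so each later coefficient has at most $q_0^2$ values given the earlier ones. There are thus at most $q_0^{2\ell-1}$ possibilities.

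Since $\theta=p/q-v/q$, multiplying these two bounds and summing over $q_0$ gives

$$\Pr(\Delta>\eta)\le y^{\ell-1}\sum_{q_0\ge1}2t(q_0)\le\frac\pi2\,y^\ell .$$

The last step bounds the sum by half the area of an ellipse of area $\pi y$. Integrating the tail gives $\mathbb E\Delta\le(1+\ln\frac\pi2)/(\ell\ln4)<1.05/\ell$. ∎

Before backoff, the mean high-resolution gap of our decoder can therefore be made at most $0.104+1.05/\ell$ bits. In contrast, $\Sigma(S)$ depends only on $a$ and $\theta_0$, so the gap in [1, Prop. 6] does not decrease with $\ell$.

## VII. Conclusions and Outlook

For dithered modulo ADC arrays with stationary Gaussian inputs, $R^\star$ separates the loss caused by folding from the loss caused by decoding. Up to the additive terms in Propositions 2–4, the part of the gap in [1] that lies above $R^\star$ can be removed by a digital integer filter. The part below $R^\star$ cannot be removed by any decoder that unwraps exactly.

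Several questions remain. Our lower bounds do not address decoders that achieve a small mean squared error without unwrapping exactly. We have not optimized the constant in Proposition 3, and we do not know whether the Fano term in Proposition 4 can be made independent of $R_0$. Finally, each step of the reduction uses only a prediction error covariance. Blind decoders such as [7] already estimate this matrix, so it may be possible to learn the filter online.
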